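# REWARD STANDARDIZATION ALONG SIMPLEX EDGES: A SHORT PROOF OF THE REWARD-LEVEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standardizing rewards within a rollout group can leave the expected policy-gradient update without an objective. Anonymous (2026) determined when this happens: at any group size $G\ge2$, and for any positive strictly increasing variance denominator, the update has a simplex potential exactly when there are at most two reward values. We give a shorter proof in which one two-level calculation settles both directions. Between two outcomes whose rewards differ by $\delta$, a potential must rise by $\delta\,c(\delta)$, with $c$ strictly decreasing. Such increments cannot add up across three levels. The proof needs no mixed-partial computation, no binomial identity, and no evaluation of a group containing three different rewards. It retains the degree bound, the unstabilized normalization, and the nonexistence of local potentials.

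## 1 INTRODUCTION

Variance normalization discounts a large reward gap more heavily than a small one. We ask: *is this fact about two reward levels already enough to rule out an objective for three?*

Two rollouts show why it should be. If we divide by the standard deviation, the better rollout receives coefficient $+1$, the worse receives $-1$, and ties receive $0$. Mix two outcomes, with probability $t$ on the better one. Their expected coefficients are $1-t$ and $-t$, which differ by $1$. An objective must therefore rise by exactly $1$ as all mass moves from any outcome to any better one. With three levels, it rises by $1$ from lowest to highest directly, and by $2$ by way of the middle. No function does both.

This argument extends to the full reward-level classification of Anonymous (2026, Theorem 3). The theorem is theirs, and our contribution is the proof. The original treats two levels by reindexing binomial sums, and treats three levels by a separate curl calculation at a simplex vertex. Here the two-level formula follows from the fact that centered coefficients sum to zero. Applying that formula to the three sides of a triangle then replaces the curl calculation.

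Section 2 defines the field, and Section 3 contains the complete proof. Section 4, which the proof does not need, evaluates the circulation around the triangle.

## 2 THE STANDARDIZED FINITE-GROUP FIELD

Outcomes $o\in\{1,\dots,K\}$ carry fixed real rewards $r_o$, possibly repeated. Let $\Delta_K$ be the probability simplex, $\Delta_K^\circ$ its relative interior, and $e_o$ its vertices. Fix $G\ge2$ and a strictly increasing function $D:(0,\infty)\to(0,\infty)$, which may depend on $G$ and need not be continuous. For iid outcomes $O_1,\dots,O_G\sim p$, set

$$
\bar r=\frac1G\sum_i r_{O_i},\qquad V=\frac1G\sum_i(r_{O_i}-\bar r)^2,\qquad A_i=\frac{r_{O_i}-\bar r}{D(V)}, \tag{1}
$$

with $A_i=0$ when $V=0$. Any positive value of $D(0)$ gives the same rule, since the numerator then vanishes. Thus (1) includes every denominator in the original theorem, such as $\sqrt{v+\epsilon}$ and $\sqrt v+\epsilon$, as well as the unstabilized $\sqrt v$.

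Fix the first member's outcome at $o$ and average over its peers:

$$
q_o(p)=\sum_{o_2,\dots,o_G}A_1(o,o_2,\dots,o_G)\,p_{o_2}\cdots p_{o_G},\qquad \alpha=\sum_o q_o\,dp_o. \tag{2}
$$

Each $q_o$ is visibly a polynomial of degree at most $G-1$, defined on all of $\Delta_K$. It equals $\mathbb E[A_1\mid O_1=o]$ when $p_o>0$, and it depends on $o$ only through $r_o$. The $A_i$ are identically distributed and sum to zero, so

$$
\sum_o p_o\,q_o(p)=\mathbb E[A_1]=0. \tag{3}
$$

A *potential* on a relatively open subset of $\Delta_K^\circ$ is a differentiable function $J$ with $dJ=\alpha$ there. That is, its derivative in every direction $v$ with $\sum_o v_o=0$ is $\sum_o q_ov_o$.

The form $\alpha$ describes the expected policy-gradient update. Suppose the outcomes come from iid on-policy trajectories whose scores $s_i$ obey the usual identity $\mathbb E[\mathbf 1\{O_i=o\}s_i]=\nabla_\theta p_o$. Independence of the peers gives $\mathbb E[G^{-1}\sum_iA_is_i]=\sum_oq_o\nabla_\theta p_o$, which equals $\nabla_\theta J(p)$ when $J$ is a potential.

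## 3 WHICH REWARD VECTORS ADMIT A POTENTIAL?

**Theorem 1** (Reward-level classification; Anonymous, 2026)**.** *Let $G\ge2$, and let $D$ be positive and strictly increasing.*

1. *If all rewards are equal, then $\alpha=0$.*
2. *If the rewards take two values, then $\alpha$ has a polynomial potential of degree at most $G-1$ on $\Delta_K^\circ$.*
3. *If they take three or more values, then $\alpha$ has no potential on $\Delta_K^\circ$, or on any nonempty open subset of it.*

*Proof.* In the first case every $A_i$ is zero. The other two cases share one calculation.

**The field on two levels.** Consider the face of $\Delta_K$ on which only two rewards $\ell$ and $\ell+\delta$ occur, with $\delta>0$. Let $t$ be the probability of the higher reward, and let $q_L,q_H$ be the coefficients of the low and high outcomes. On this face $\alpha=(q_H-q_L)\,dt$, and (3) reads

$$
t\,(q_H-q_L)=-q_L .
$$

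So only $q_L$ is needed. Suppose the first member is low, and let $M$ be the fraction of the group that is high. Then $GM\sim\mathrm{Bin}(G-1,t)$, the first member's centered reward is $-\delta M$, and $V=\delta^2M(1-M)$. Hence, on the face,

$$
\alpha=\delta\,w_\delta(t)\,dt,\qquad w_\delta(t)=\frac1t\,\mathbb E\!\left[\frac{M}{D\big(\delta^2M(1-M)\big)}\right], \tag{4}
$$

where the ratio is $0$ when $M=0$. The expectation is a polynomial in $t$ of degree at most $G-1$ that vanishes at $t=0$. Thus $w_\delta$ is a polynomial of degree at most $G-2$, and (4) extends to $t=0$ by continuity.

**Sufficiency.** With two reward values, the face is the whole simplex. Then $J=\delta\int_0^t w_\delta(u)\,du$ is a potential of degree at most $G-1$.

**Necessity.** Suppose $J$ is a potential on some open ball in $\Delta_K^\circ$. Its partial derivatives are polynomials, so by Taylor's formula $J$ is a polynomial there. Extend it as that polynomial. The identity $dJ=\alpha$ is then an identity of polynomials, so it holds on all of $\Delta_K$. Whenever $r_y-r_x=\delta>0$, integrating (4) along the edge from $e_x$ to $e_y$ gives

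$$
J(e_y)-J(e_x)=\delta\,c(\delta),\qquad c(\delta):=\int_0^1w_\delta(t)\,dt. \tag{5}
$$

For $t>0$, we have $0<M<1$ with positive probability, and otherwise $M=0$. Since $D$ is positive and strictly increasing, $w_\delta(t)$ strictly decreases in $\delta$. Therefore so does $c$.

Now take three outcomes with rewards $\ell$, $\ell+a$ and $\ell+a+b$, where $a,b>0$. The increment of $J$ from the first to the third is the sum of the two successive increments. Thus

$$
(a+b)\,c(a+b)=a\,c(a)+b\,c(b)>(a+b)\,c(a+b),
$$

a contradiction. □

## 4 HOW LARGE IS THE OBSTRUCTION?

The triangle also gives a quantitative statement. For three outcomes with successive reward gaps $a,b>0$, let $\Gamma$ be the integral of $\alpha$ along the edges from low to middle to high and back to low. By (4),

$$
\Gamma=a\,c(a)+b\,c(b)-(a+b)\,c(a+b)>0 .
$$

**Proposition 1** (Exact circulation)**.** *The function $c$ in (5) is*

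$$
c(\delta)=\frac1G\sum_{m=1}^{G-1}\frac1{D\big(\delta^2m(G-m)/G^2\big)}. \tag{6}
$$

*Every $J\in C^1(\Delta_K^\circ)$ satisfies*

$$
\sup_{p\in\Delta_K^\circ}\ \max_{x,y}\ \big|q_y(p)-q_x(p)-dJ_p(e_y-e_x)\big|\ \ge\ \Gamma/3. \tag{7}
$$

*For $D(v)=\sqrt v$, the circulation is $\Gamma=\sum_{m=1}^{G-1}[m(G-m)]^{-1/2}$, whatever the gaps. It lies in $[1,\pi]$ and tends to $\pi$ as $G\to\infty$.*

**Proof idea.** A beta integral evaluates $c$. A gradient has zero circulation, so the error on the three sides must account for all of $\Gamma$. Appendix A gives the details. For unstabilized standardization, the error in (7) is therefore at least $1/3$ at every group size.

## 5 RELATED WORK

**The original classification.** To our knowledge, Anonymous (2026, Appendix A) gives the only earlier proof covering all group sizes, reward vectors and increasing denominators. For sufficiency, it expands $q_H$ and $q_L$ separately and extracts a common factor with two binomial identities. Equation (3) replaces that step, and our $\delta w_\delta$ is its $W_G$. For necessity, it derives a formula for derivatives of the peer law at a vertex, applies it to the four terms of a mixed-partial residual, and compares the variances of three special groups. Equation (5) replaces all of those steps.

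We keep the original's formulation through $\alpha$ and its use of polynomials to reach the boundary. Our last inequality also has the same form as its Equation 9, with a different function of the gaps. At $G=2$ its residual equals $2\Gamma$.

**Binary-reward objectives.** Davis & Recht (2025) obtain the finite-group objective of GRPO (Shao et al., 2024) for binary rewards, using incomplete beta functions. Bay & Yearick (2026) give an exact groupwise form of the binary update. The existence of a two-level potential is thus well established. What we use in addition is its dependence on the reward gap. The limit $\pi$ in Proposition 1 is the total rise of Davis and Recht's large-group objective $2\arcsin\sqrt t$. The sign rule in our opening example appears in Vojnovic & Yun (2025), and the polynomial form of (2) is the standard fixed-sample principle (see Kimpara et al., 2023).

**Three-level counterexamples.** Patel et al. (2026) formulate a curl condition for discrete rewards. They show that GRPO violates it with two rollouts and rewards $(1,2,3)$, and report violations at larger group sizes. Hernandez et al. (2026) exhibit unequal mixed partials for softmax advantages with two rollouts and three levels.

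**Cycle tests for potentials.** Refuting a potential by summing increments around a cycle is classical in game theory (Monderer & Shapley, 1996). For linear fields on a simplex, the test on three pure strategies is the triangular integrability condition (Hofbauer & Sigmund, 1998). We apply this familiar test to a nonlinear field whose edge increments are strictly subadditive in the reward gap.

## 6 DISCUSSION AND LIMITATIONS

The obstruction is already determined by groups containing two reward values. Changing the denominator only on groups with three or more values cannot restore a potential. Appendix B records the resulting extension to other measures of spread.

Like the original, Theorem 1 concerns one prompt, iid on-policy groups and stop-gradient coefficients. It is a statement on the simplex, and a policy family of lower rank may not see the obstruction. It makes no claim about convergence of training. The other results of Anonymous (2026), including the count-rule objectives and the optimum-loss bound, are not reproved here.

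## A CIRCULATION AROUND THE REWARD TRIANGLE

*Proof of Proposition 1.* We take the three claims in order.

**The edge integral.** Expand the expectation in (4) over $M=m/G$, for $1\le m\le G-1$. The weight of $1/D(\delta^2m(G-m)/G^2)$ in $c(\delta)$ is

$$
\frac mG\binom{G-1}{m}\int_0^1t^{m-1}(1-t)^{G-1-m}\,dt=\frac mG\binom{G-1}{m}\frac{(m-1)!\,(G-1-m)!}{(G-1)!}=\frac1G .
$$

This proves (6).

**Distance from gradients.** Let $\eta$ be the left side of (7), which we may assume finite. Fix $p^0\in\Delta_K^\circ$. For $0<s<1$, let $T_s$ be the image of the triangular loop under $p\mapsto(1-s)p^0+sp$. This loop lies in the interior, and each of its sides has displacement $s(e_y-e_x)$ for some $x,y$. Hence

$$
\oint_{T_s}\alpha=\oint_{T_s}(\alpha-dJ)\le3s\eta .
$$

The coefficients of $\alpha$ are continuous on $\Delta_K$, so the left side tends to $\Gamma$ as $s\to1$.

**The unstabilized rule.** For $D(v)=\sqrt v$, Equation (6) gives

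$$
\delta\,c(\delta)=\gamma_G:=\frac1G\sum_{m=1}^{G-1}f(m/G),\qquad f(x)=\frac1{\sqrt{x(1-x)}},
$$

for every $\delta>0$. Thus $\Gamma=\gamma_G+\gamma_G-\gamma_G=\gamma_G$. Since $f\ge2$, we have $\gamma_G\ge2(G-1)/G\ge1$.

The function $f$ is convex, so $f(m/G)/G$ is at most its integral over the interval of length $1/G$ centered at $m/G$. Summing gives $\gamma_G\le\int_0^1f=\pi$. The step functions equal to $f(m/G)$ on these intervals, and zero elsewhere, converge pointwise to $f$ on $(0,1)$. Fatou's lemma gives $\liminf_G\gamma_G\ge\pi$. □

## B OTHER MEASURES OF SPREAD

Replace $D(V)$ in (1) by any symmetric function of the $G$ rewards that is positive on nonconstant groups. Suppose that on a two-level group with gap $\delta$ and high fraction $M\in(0,1)$, this function has a value $d(\delta,M)$ that strictly increases in $\delta$.

The coefficients still depend only on rewards, are identically distributed, and sum to zero. So (2) and (3) are unchanged, and (4) holds with $d(\delta,M)$ as its denominator. The rest of the proof uses only positivity and monotonicity of that denominator, so all three parts of Theorem 1 follow. This covers the range, $d=\delta$, and the mean absolute deviation, $d=2\delta M(1-M)$, with or without an additive stabilizer.
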